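# A NEAR-OPTIMAL LOWER BOUND FOR RANDOMIZED SQP-TYPE METHODS FOR THE NONCONVEX FINITE MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the maximum of $m$ functions whose Hessians are bounded by $L$, and a starting point with optimality gap at most $\Delta$. We seek a point with stationarity residual $\varepsilon$ and complementarity residual of order $\varepsilon^2/L$, whose value exceeds the initial one by at most $\Delta$. The classical linearization method finds one in $O(\kappa)$ iterations, where $\kappa=L\Delta/\varepsilon^2$. We prove that every randomized method needs $\Omega(\kappa/\ln\kappa)$ rounds of evaluations, even if each round provides polynomially many Jacobians and $m^{1-\eta}$ exact Lagrangian Hessians with arbitrary multipliers, for any fixed $\eta\in(0,1)$. The hard problems consist of quadratic functions. Their dimension and $m$ are large, but polynomial in $\kappa$. In contrast, $O(\varepsilon^{-3/2})$ rounds suffice when all $m$ Hessians are evaluated and are Lipschitz continuous.

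*Mathematics subject classification:* 90C47, 90C55, 90C60.

*Key words:* Minimax optimization, SQP methods, Lagrangian Hessian, Evaluation complexity, Randomized lower bound.

## 1. Introduction

This paper concerns the cost of solving the finite minimax problem

$$(P):\quad \min_{x\in\mathbf R^n}\ \phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x), \tag{1.1}$$

in which the $f_i$ are of class $C^2$ and need not be convex. Chebyshev approximation, worst-case design and exact penalization all lead to this problem. It is commonly treated through the smooth program

$$\min_{(x,z)}\ z\quad \text{s.t.}\quad f_i(x)\le z,\quad i=1,\dots,m, \tag{1.2}$$

by sequential quadratic programming (SQP) with a line search [2–4] or a trust region [5, 6].

Wang, Wang and Wang [1] point to the expense of computing all the Hessians $\nabla^2f_i$. Their trust-region algorithm uses a single, possibly indefinite, approximation of the Lagrangian Hessian. This raises the question of how much of the benefit of the $m$ Hessians survives when they are compressed into one matrix, or into a few.

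Without second derivatives, the linearization method [7] reaches stationarity $\varepsilon$ in $O(\varepsilon^{-2})$ iterations (see [8, 9]). For one function with a Lipschitz Hessian, cubic regularization needs $O(\varepsilon^{-3/2})$ iterations [10]. Nabou and Necoara [11] obtain this order for (P), with a related stationarity measure, by using every Hessian. Dimou and O'Neill [12] obtain it with one Lagrangian Hessian per iteration for equality constraints, under a linear independence assumption.

As for lower bounds, the $\Omega(\varepsilon^{-2})$ bound of Carmon, Duchi, Hinder and Sidford [13] uses functions whose third derivatives grow as $\varepsilon\to0$. For a fixed Lipschitz constant of the Hessian, the bounds inherited from $m=1$ are $\Omega(\varepsilon^{-3/2})$ for second-order methods [13] and $\Omega(\varepsilon^{-7/4})$ for first-order methods [14, 15].

We show that, for large $m$ and $n$, the linearization method is optimal up to one logarithm among all methods that see at most $m^{1-\eta}$ combinations of the Hessians per round. The target is the approximate KKT condition of Section 2, at a point whose value exceeds the initial value by at most the given bound $\Delta$ on the initial gap. The result has three features. First, it holds for randomized methods with unlimited computation and polynomially many parallel evaluations. It therefore covers quasi-Newton updates, nonmonotone rules, second-order corrections, and sampled or sketched Hessians. Second, the hard functions are quadratic, so no higher smoothness assumption can help. Third, the problems have polynomial size, and they satisfy the compactness and linear independence assumptions of [1].

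Several ideas come from earlier work. Chains in hidden random directions are used in [13, 16]. The links of a chain are hidden among many component functions in [17]. Gaussian matrices conceal a planted direction from matrix-vector products in [18], and a Gaussian comparison is applied to Hessian queries in [19].

Two further ingredients are needed here. The first is a chain without spurious stationary points that can be placed inside a maximum, although every informative function is accompanied by many decoys. The second is a proof that the hidden directions and the hidden indices protect each other, even though the full Jacobian is returned.

Section 2 recalls the SQP subproblem and defines the class of methods. The hard problems are built in Section 3. Section 4 contains the complexity bounds, and Section 5 concludes.

Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\nabla f=(\nabla f_1,\dots,\nabla f_m)$, $e=(1,\dots,1)^T$ and $t_+=\max(t,0)$, and $e_p$ is the $p$th unit vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

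## 2. SQP-Type Methods

The following assumptions are in force throughout.

**Assumption 1.** $\|\nabla^2f_i(x)\|\le L$ for all $i$ and $x$.

**Assumption 2.** $\phi(x_0)-\inf\phi\le\Delta$.

At a point $x$, an SQP method chooses a symmetric matrix $B$ and solves, possibly within a trust region,

$$\min_{(d,z)}\ z+\tfrac12\langle d,Bd\rangle\quad\text{s.t.}\quad\langle\nabla f_i(x),d\rangle-z\le\phi(x)-f_i(x),\quad i=1,\dots,m. \tag{2.1}$$

The linearization method takes $B=LI$ and moves to $x+d$. Define $\chi(x)\ge0$ by

$$\chi(x)^2=\min_{\lambda\ge0,\ e^T\lambda=1}\Big\{\|\nabla f(x)\lambda\|^2+2L\sum_i\lambda_i\big(\phi(x)-f_i(x)\big)\Big\}. \tag{2.2}$$

Up to a factor, $\chi^2$ is the classical optimality function [7]. We call $x$ an *$\varepsilon$-KKT point* if $\chi(x)\le\varepsilon$.

**Lemma 2.1.** *Let $d$ solve (2.1) with $B=LI$. Then $\|d\|\le\chi(x)/L$, and*

$$\phi(x+td)\le\phi(x)-t\chi(x)^2/(2L),\qquad 0\le t\le1, \tag{2.3}$$

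$$\phi(x')\ge\phi(x)-\chi(x)^2/(2L)-L\|x'-x\|^2,\qquad x'\in\mathbf R^n. \tag{2.4}$$

*Proof.* By duality, the optimal value of (2.1) is $-\chi(x)^2/(2L)$, and $Ld=-\nabla f(x)\lambda$ for a minimizer $\lambda$ in (2.2). After elimination of $z$, the objective of (2.1) is a convex majorant of $\phi(x+\cdot)-\phi(x)$ that vanishes at $0$. This gives (2.3). For (2.4), expand $\sum_i\lambda_if_i(x')\le\phi(x')$ at $x$ and apply Young's inequality to the linear term. □

**Remark 2.1.** The measure $\chi$ corresponds to the usual stopping test on the step length. Suppose that $d$ solves (2.1) with $\|B\|\le L$ and no active trust region. Inserting its multipliers in (2.2) gives $\chi(x+d)\le\sqrt6L\|d\|$. Moreover, $\phi(x+d)\le\phi(x)+L\|d\|^2$.

**Definition 2.1.** An *$(N_g,N_H)$-method* works in rounds. In each round it selects at most $N_g$ points, at which it receives all values $f_i$ and all gradients $\nabla f_i$. It also selects at most $N_H$ pairs $(x,\lambda)\in\mathbf R^n\times\mathbf R^m$, for which it receives the matrices $\sum_i\lambda_i\nabla^2f_i(x)$. The selections and the final output are arbitrary measurable functions of a random seed and of the answers of earlier rounds.

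An iteration of the algorithm in [1], with quasi-Newton or exact Lagrangian Hessians, takes a bounded number of rounds with $N_g=N_H=1$.

## 3. The Hard Problems

### 3.1. A model function

The first building block behaves like $-a^2$, but depends on the vector $\alpha=a^2e_p\in\mathbf R^K$ only through a maximum. Its formula does not involve the index $p$. For $\varrho>0$, $y\ge0$ in $\mathbf R^K$ and $\sigma=e^Ty$, put

$$\omega=\sqrt{\sigma^2+\varrho^2},\qquad S(\varrho,\sigma,y,\alpha)=\sigma^2-2\|y\|^2+9\|\omega y-\alpha\|_\infty. \tag{3.1}$$

We have $\|y\|^2\le\sigma^2$ and $\|y\|^2\le\omega\|y\|_\infty\le a^2+\|\omega y-\alpha\|_\infty$. Hence

$$S\ge-a^2,\qquad S\ge\sigma^2-2a^2. \tag{3.2}$$

Let $\tau$ be a subgradient of $\|\cdot\|_\infty$ at $\omega y-\alpha$. The corresponding derivative of $S$ in $a$ is $-2\beta a$, where $\beta=9\tau_p$. The derivative in the direction $(1,e_i)$ of $(\sigma,y)$ is

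$$D_i=\pi-4y_i+9\omega\tau_i,\qquad \pi=2\sigma+9\sigma\langle\tau,y\rangle/\omega .$$

**Lemma 3.1.** *Suppose that $D_i\ge-\varrho$ for all $i$, and that $D_i\le\varrho$ whenever $y_i>0$. Then*

$$0\le S+a^2\le C\varrho^2,\qquad |\beta-1|\,|a|\le C\varrho. \tag{3.3}$$

*Proof.* From $|\sum_iy_iD_i|\le\varrho\sigma$ we get $9|\langle\tau,y\rangle|(\omega+\sigma^2/\omega)\le2\sigma^2+\varrho\sigma$. Since $\omega+\sigma^2/\omega\ge2\sigma$, it follows that

$$\sigma-\varrho/2\le\pi\le3\sigma+\varrho/2 .$$

Let $\sigma<3\varrho/2$. If $a^2>2\omega\sigma$, then $\tau=-e_p$ and $D_p\le5\varrho-9\varrho<-\varrho$, which is excluded. Thus $a^2\le6\varrho^2$, and (3.3) follows.

Let $\sigma\ge3\varrho/2$, and suppose that $\omega y\ne\alpha$, so that $\|\tau\|_1=1$. If $\tau_i>0$, then $y_i>0$ and $9\omega\tau_i\le\varrho+4y_i-\pi\le4y_i$. If $\tau_i<0$, then $i=p$ and $9\omega|\tau_p|\le\pi+\varrho\le4\sigma$. Summation gives $9\omega\le8\sigma$, which is impossible.

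Therefore $y=\sigma e_p$ and $a^2=\omega\sigma$, so $S+a^2=\sigma(\omega-\sigma)\le\varrho^2$. Finally,

$$(\beta-1)(\omega+\sigma^2/\omega)=D_p-(\omega-\sigma)^2/\omega .$$

Together with $|a|\le\omega$, this gives $|\beta-1||a|\le2\varrho$. □

Let $T,K\ge2$, and let $\delta>0$ be a small absolute constant. The model has variables $w=(z,\xi,\sigma,y)$, with $z\in\mathbf R$ and $\xi=(\xi_0,\dots,\xi_T)$. Its domain is

$$\mathcal D=\{w:\ y_j\in\mathbf R^K_+,\ \sigma_j=e^Ty_j,\ j=1,\dots,T\}.$$

For arbitrary indices $p_j,p_j'\in\{1,\dots,K\}$ put

$$\alpha_j=\xi_j^2e_{p_j}\quad(0\le j\le T),\qquad\gamma_j=(2\xi_j^2-4\xi_j\xi_{j+1})e_{p'_j}\quad(0\le j<T). \tag{3.4}$$

With $s_j=\sqrt{1+(z-j)^2}$ and $\varrho_j=\delta\sqrt{s_j}$, define

$$\begin{aligned}
G_0&=z-\xi_0\sqrt{1+\xi_0^2},\\
G_j&=z-j+\max_i\gamma_{j-1,i}+S(\varrho_j,\sigma_j,y_j,\alpha_{j-1}),&&1\le j\le T,\\
E_j&=\max_i\alpha_{j,i}-5s_j,&&0\le j\le T,\\
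\psi&=-z+2\big(\max_jG_j\big)_++\tfrac1{20}\big(\max_jE_j\big)_+ .
\end{aligned}\tag{3.5}$$

The function $\psi$ decreases as $z$ advances. The *link* $G_j$ allows $z$ to pass $j$ only if $\xi_{j-1}$ and $\xi_j$ grow with the same sign, while $E_j$ limits their size. The next lemma shows that $\psi$ has no approximately stationary point.

**Lemma 3.2.** *For a suitable absolute constant $\delta$ the following holds. If $h$ is smooth and $w$ is a local minimizer of $\psi+h$ on $\mathcal D$, then $\|\nabla h(w)\|\ge c/\sqrt{\ln T}$.*

*Proof.* In this proof the constants $c,C$ do not depend on $\delta$. Put $g=\nabla h(w)$ and $\Gamma=\sum_j1/s_j$. Note that $\Gamma\le C\ln T$ and $s_{j\pm1}\le2s_j$. We assume that $\|g\|\le\delta^2/\sqrt{\ln T}$ and derive a contradiction for small $\delta$.

The function $\psi$ is a convex polyhedral function of a smooth map, so the multiplier rule applies. It gives multipliers $\lambda_j,\nu_j\ge0$ for $G_j,E_j$. These are supported on the indices that attain the respective terms $(\max)_+$. Their sums are at most $2$ and $1/20$, with equality if the respective maximum is positive.

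When discussing a link $j\ge1$, we write $a=\xi_{j-1}$ and $a'=\xi_j$. The rule also gives a subgradient $t_j\in[0,1]$ of $(\cdot)_+$ at $2a^2-4aa'$, and a vector $\tau$ as above. Set

$$R_j=a^2-(2a^2-4aa')_+=\min\{a^2,\ 4aa'-a^2\}.$$

If $t_j<1$, then $R_j=a^2$. If $t_j>0$, then $a(2a-4a')\ge0$.

*Step 1: the equation for $z$.* The $z$-derivative of each $G_j$ is within $5\delta^2$ of $1$, and the $E_j$ contribute at most $1/4$ in absolute value. Thus

$$\tfrac12\le\sum_j\lambda_j\le\tfrac32. \tag{3.6}$$

Consequently $G_j\le0$ for all $j$, with equality if $\lambda_j>0$. By (3.2), $R_j\ge z-j$ for all $j\ge1$.

Let $g^{(j)}$ be the $(\sigma_j,y_j)$ part of $g$. Call a link $j\ge1$ *good* if $\lambda_j\varrho_j>\sqrt2\|g^{(j)}\|$. The direction $(1,e_i)$ is always feasible, and so is its negative when $y_{j,i}>0$. Hence Lemma 3.1 applies to good links, and gives

$$z-j\le R_j\le z-j+C\delta^2s_j,\qquad|\beta_j-1||a|\le C\delta\sqrt{s_j}. \tag{3.7}$$

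Put $\bar\lambda_j=\lambda_j$ for the links $j\ge1$ that are not good, and $\bar\lambda_j=0$ otherwise. Quantities with index $T+1$ are zero. Then

$$\sum_j\bar\lambda_j^2s_j\le2\|g\|^2/\delta^2. \tag{3.8}$$

*Step 2: the size of $\xi$.* Link $j\ge1$ contributes

$$\lambda_j\big[2(1-t_j)a-t_j(2a-4a')+2(\beta_j-1)a\big]\quad\text{and}\quad4\lambda_jt_ja \tag{3.9}$$

to the negative derivatives in $a$ and $a'$, respectively. Let $\nu_l>0$. Then $E_l\ge0$ is maximal, and $\xi_l^2\ge5s_l$.

The contribution of link $l$ to the coordinate $\xi_l$ cannot have the sign of $\xi_l$. For $l\ge1$, this would require $t_l>0$ and $\xi_{l-1}\xi_l>0$. Then $|\xi_{l-1}|\ge2|\xi_l|$ and $E_{l-1}\ge4E_l+10s_l>E_l$, which is impossible. For $l=0$ we have $\lambda_0=0$, since $G_0=0$ would imply $\xi_0^2\le s_0$.

If link $l+1$ is good, then $t_{l+1}=1$, since otherwise (3.7) gives $\xi_l^2=R_{l+1}\le4s_l$. For any link, the term $-t_j(2a-4a')$ does not have the sign of $a$, and $|\beta_j|\le9$. Writing $g_l$ for the $\xi_l$ component of $g$, we obtain from the equation for $\xi_l$ that

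$$\nu_l\le|g_l|/\sqrt{s_l}+C(\delta\lambda_{l+1}+\bar\lambda_{l+1}). \tag{3.10}$$

By (3.6), (3.8) and the Cauchy–Schwarz inequality,

$$\sum_l\nu_l\le C\delta+C\sqrt\Gamma\,\|g\|/\delta<1/20.$$

Hence $\xi_l^2\le5s_l$ for every $l$.

*Step 3: good links have $|a|\ge c\sqrt{s_j}$.* If $|z-j|\ge1/2$, then (3.7) and Step 2 give

$$cs_j\le|R_j|\le|a|(|a|+4|a'|)\le C|a|\sqrt{s_j}.$$

If $|z-j|<1/2$ and $j\ge2$, then $1/2<R_{j-1}\le4\xi_{j-2}a-\xi_{j-2}^2\le4a^2$. If $|z-j|<1/2$ and $j=1$, then $G_0\le0$ gives $a\sqrt{1+a^2}>1/2$.

*Step 4: the contributions cannot cancel.* For good links put

$$F_j=4\lambda_jt_j|a|,\qquad O_j=2\lambda_j(1-t_j)|a|,\qquad I_j=\lambda_jt_j|2a-4a'|,$$

and set these numbers to zero for all other $j\ge1$. Put $F_0=\lambda_0(1+2\xi_0^2)/\sqrt{1+\xi_0^2}$ and $\xi_{-1}=1$. By Step 3, $F_j+O_j\ge c\lambda_j\sqrt{s_j}$ for good links. Also $F_0\ge\lambda_0\sqrt{s_0}$, because $G_0=0$ implies $s_0\le1+\xi_0^2$.

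Let $\Lambda^2=\sum_j\lambda_j^2s_j$. By (3.7)–(3.10) and Step 2, the equations for $\xi$ give

$$\big|F_l\operatorname{sgn}\xi_{l-1}+(O_{l+1}-I_{l+1})\operatorname{sgn}\xi_l\big|\le r_l,\qquad\|r\|\le C\|g\|/\delta+C\delta\Lambda. \tag{3.11}$$

Call $l$ *opposed* if $F_l>0$ and $\xi_{l-1}\xi_l<0$. In that case $z<l$, by $z-l\le R_l<0$ for $l\ge1$ and by $G_0=0$ for $l=0$. If link $l+1$ is good, then (3.7) gives $R_{l+1}<0$. Hence $O_{l+1}=0$, and (3.11) yields $F_l+I_{l+1}\le r_l$. It follows that, whether or not $l$ is opposed,

$$F_l+O_{l+1}\le I_{l+1}+r_l .$$

If $j\ge1$ is not opposed, then $I_j\le F_j/2$. If it is opposed, then Steps 2 and 3 give $I_j\le CF_j\le Cr_j$. Therefore

$$F_l+O_{l+1}\le\tfrac12F_{l+1}+r_l+Cr_{l+1},$$

and so $\|F\|+\|O\|\le C\|r\|$. With (3.8), this gives $\Lambda\le C\|g\|/\delta+C\delta\Lambda$. For small $\delta$ we conclude that

$$\sum_j\lambda_j\le\sqrt\Gamma\Lambda\le C\sqrt\Gamma\,\|g\|/\delta\le C\delta,$$

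contrary to (3.6). □

### 3.2. A random maximum of quadratics

We now hide the coordinates $\xi$ and the indices in (3.4), and turn $\psi$ into a maximum of quadratic functions. A *GOE matrix* is a symmetric matrix whose upper triangular entries are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere.

**Construction 3.1.**

*step 0* Given $T$, $N_g$ and $N_H$, set

$$N=T^7N_g\lceil\ln(3N_H)\rceil,\qquad n_0=N^{c_*},\qquad K=N_Hn_0^2,\qquad\theta=N/\sqrt{n_0}.$$

Here $c_*$ is a large absolute integer, fixed in Lemma 4.1. Let $M$ be large, depending on $T$ and $K$.

*step 1* (Hidden data) Draw a matrix $U=(u_0,\dots,u_T)\in\mathbf R^{n_0\times(T+1)}$ of independent standard Gaussians, and put $\xi(v)=U^Tv/\sqrt{n_0}$ for $v\in\mathbf R^{n_0}$. Call each of the $2T+1$ vectors $\alpha_j,\gamma_j$ a *block* of *level* $j$.

A block $b$ of level $j$ has the form $\langle\xi,C_b\xi\rangle e_{p_b}$. The symmetric matrix $C_b$ is supported on the rows and columns $j,j+1$, and $\|C_b\|_F\le4$. Draw uniform indices $p_b$ and GOE matrices $W_{b,i}$, all independently, and set

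$$A_{b,i}=\frac{W_{b,i}+\theta\,\mathbf 1_{\{i=p_b\}}\,UC_bU^T}{N\sqrt{n_0}},\qquad i=1,\dots,K. \tag{3.12}$$

*step 2* In (3.5), replace each block $b$ by $(\langle v,A_{b,i}v\rangle)_{i\le K}$. Replace $\xi_0$ in $G_0$ by $\xi_0(v)$, and add $T^{-3}\|v\|^2$ to $\psi$.

*step 3* (Removal of nonquadratic terms) Write each $\ell_\infty$ norm as a maximum. The remaining nonquadratic terms are

$$-\xi_0\sqrt{1+\xi_0^2},\qquad -s_j,\qquad \pm y_{j,i}\sqrt{\sigma_j^2+\varrho_j^2}.$$

Each is a function $q(t)$ of at most three scalar variables. Consider the convex region where these variables have modulus at most $3T^3$ and $0\le y_{j,i}\le\sigma_j$. Take a $1/T$-net $\{t_k\}$ of it with at most $T^C$ points, and replace $q$ by

$$\max_k\big\{q(t_k)+\langle\nabla q(t_k),t-t_k\rangle-C\|t-t_k\|^2\big\}.$$

Denote the resulting function by $\tilde\psi(z,\sigma,y,v)$.

*step 4* (Removal of sums) Each $G_j$ with $j\ge1$ contains a sum $X+X'$ of two maxima, and so does the last line of (3.5). Replace each of these sums by $\max\{2X-M\zeta_j,\,2X'+M\zeta_j\}$, using new variables $\zeta_0,\dots,\zeta_T$. Minimizing over $\zeta$ recovers $\tilde\psi$. Expand the result as one maximum of quadratic functions of $x=(z,\sigma,y,v,\zeta)$.

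*step 5* Append the functions

$$-2T,\qquad\|x\|^2-T^5,\qquad-My_{j,i}-2T,\qquad\pm M(\sigma_j-e^Ty_j)-2T .$$

Add to every function an independent uniform constant from $[0,1/T]$. The resulting functions are $f_1,\dots,f_m$, and $x_0=0$.

**Remark 3.1.** The functions $q$ of step 3 have second derivatives bounded by an absolute constant on the stated regions. Indeed, $y\sqrt{\sigma^2+\varrho^2}$ is homogeneous of degree two, its $\varrho$-derivative is at most $\varrho$, and $|\varrho_j'|+|\varrho_j\varrho_j''|\le C$. So, for a suitable constant in step 3, each replacement is a minorant with error at most $C/T^2$ on its region. Counting gives $m,n\le KT^C$.

We use two standard bounds [20, Theorems II.11 and II.13]. The singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2\exp(-t^2/2)$. A $k\times k$ GOE matrix has norm at most $2\sqrt k+t$ with probability at least $1-2\exp(-t^2/4)$.

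Let $\mathcal E$ be the event that all singular values of $U/\sqrt{n_0}$ lie in $[1/2,2]$ and all $\|W_{b,i}\|\le3\sqrt{n_0}$. For large $T$, the above bounds give $\Pr(\mathcal E)\ge1/2$.

**Lemma 3.3.** *There are absolute constants $L_0,c_0>0$ such that the following holds on $\mathcal E$, for large $T$ and sufficiently large $M$. Assumption 1 holds with $L=L_0$, and $\phi(0)\le1$ and $\inf\phi\ge-2T$. Moreover, every $x$ with*

$$\phi(x)\le5T,\qquad|\xi_{T-1}(v)|\le T^{-3}\|v\| \tag{3.13}$$

*satisfies $\chi(x)>c_0/\sqrt{\ln T}$.*

*Proof.* Each $f_i$ is an affine function plus a bounded number of quadratic forms of bounded norm. This gives $L_0$. The bounds on $\phi(0)$ and $\inf\phi$ follow directly from the construction.

Let $x$ satisfy (3.13). Then $\|x\|^2\le T^5+5T$ and $|\xi_{T-1}(v)|\le1$. On the ball $\|x\|^2\le2T^5$, the quadratics in $\tilde\psi$ and their gradients are bounded by $T^C$. Hence $\phi(x)\le5T$ forces $\|\zeta\|\le T^C/M$. At each point of that ball, a minimizing $\zeta$ can be chosen with the same bound. The constraints of $\mathcal D$ are violated at $x$ by at most $7T/M$.

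Replace $y$ by $\bar y=y_+$ and $\sigma_j$ by $\bar\sigma_j=e^T\bar y_j$, and put $\bar w=(z,\xi(v),\bar\sigma,\bar y)\in\mathcal D$. Choose $M$ so large that this displacement, its effect on $\tilde\psi$, and the bounds on $\zeta$ are all at most $1/T$.

The noise in (3.12) changes each quadratic form by at most $3\|v\|^2/N$. By Remark 3.1, therefore,

$$\big|\tilde\psi-\psi-T^{-3}\|v\|^2\big|\le C/T$$

at all points of the ball that satisfy the constraints of $\mathcal D$. In particular,

$$\psi(\bar w)+T^{-3}\|v\|^2\le\phi(x)+C/T\le6T. \tag{3.14}$$

Let $w'\in\mathcal D$ with $\|w'-\bar w\|\le1$. By (3.2), $G_T(w')\ge z'-T-4$, so

$$\psi(w')\ge|z'-T-4|-T-4. \tag{3.15}$$

Taking $w'=\bar w$, we get $|z|\le CT$ and $\|v\|^2\le CT^4$. Then (3.14) gives $G_j(\bar w),E_j(\bar w)\le CT$. Hence $\xi_j(v)^2\le CT$, and $\bar\sigma_j^2\le CT$ by (3.2).

For each $w'$ as above, choose $v'$ with $\xi(v')=\xi'$ and $\|v'-v\|\le2\|\xi'-\xi(v)\|$, and choose a minimizing $\zeta'$. The resulting point $x'$ satisfies

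$$\|x'-x\|\le2\|w'-\bar w\|+C/T,\qquad\|x'\|^2\le CT^4.$$

By (3.15), the functions appended in step 5 are inactive at $x'$. Also $T^{-3}\big|\|v'\|^2-\|v\|^2\big|\le C/T$. Thus $\phi(x')\le\psi(w')+T^{-3}\|v\|^2+C/T$. Combining this with (2.4) and (3.14), we find an absolute constant $C_1$ such that

$$\psi(w')\ge\psi(\bar w)-C_1\big(\chi(x)^2+1/T\big)-C_1\|w'-\bar w\|^2 .$$

Let $\hat w$ minimize $\psi+2C_1\|\cdot-\bar w\|^2$ over these $w'$. Then $\|\hat w-\bar w\|^2\le\chi(x)^2+1/T$. If $\chi(x)\le1/2$, then $\hat w$ is a local minimizer on $\mathcal D$, and Lemma 3.2 gives

$$4C_1\sqrt{\chi(x)^2+1/T}\ge c/\sqrt{\ln T}.$$

For large $T$ the assertion follows. □

## 4. Complexity Analysis

### 4.1. The information gained in one round

We first show that a method advances by at most two levels per round.

**Lemma 4.1.** *Let $2\bar k+3\le T$. Consider a randomized procedure that knows $u_0$ and works for $\bar k$ rounds. In each round it selects vectors $v\in\mathbf R^{n_0}$ and $\mu\in\mathbf R^K$. It is then told all $A_{b,i}v$ and, for every $b$, the matrices $\sum_i\mu_iA_{b,i}$. Suppose that it selects at most $N-1$ vectors $v$ and $N^2N_H$ vectors $\mu$ in total, and outputs $\hat v$. If $c_*$ and $T$ are large enough, then*

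$$\Pr\big(|\langle u_{T-1},\hat v\rangle|>N^2\|\hat v\|\big)\le1/N .$$

*Proof.* We write $X\lesssim X'$ for $X\le N^CX'$, with $C$ independent of $c_*$. Fix the seed, and regard $\hat v$ as an unanswered query of round $\bar k+1$. By linearity and Gram–Schmidt, we may assume that the queries $v$ are orthonormal, and likewise the queries $\mu$. It suffices to show that $|\langle u_{T-1},v\rangle|\le N$ for all these $v$. We multiply all answers by $N\sqrt{n_0}$.

By Pinsker's inequality, the total variation distance between Gaussian laws satisfies

$$d_{TV}\big(\mathcal N(a,I+E),\,\mathcal N(0,I)\big)\le\|a\|+\|E\|_F\qquad\text{if }\|E\|\le1/2. \tag{4.1}$$

*Step 1: a modified experiment.* Process the queries one at a time, and let $\mathcal V$ and $\mathcal M$ be the spans of the preceding $v$ and $\mu$. Condition on $U$, the indices $p$ and the preceding answers. Those answers are linear measurements of the Gaussian noise. The unobserved part of $(W_{b,i})_i$ is its component in $\mathcal M^\perp\otimes\mathrm{Sym}(\mathcal V^\perp)$, and this component retains its original law.

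For a query $v$, only the projection of the answer onto $\mathcal M^\perp\otimes\mathcal V^\perp$ is new. It has the same law as the projection of $(Y_{b,i}(v)+g'_{b,i}v)_i$, where

$$Y_{b,i}(v)=g_{b,i}(v)+\theta\,\mathbf 1_{\{i=p_b\}}\,UC_bU^Tv .$$

Here the vectors $g_{b,i}(v)$ and the scalars $g'_{b,i}$ are fresh standard Gaussians. We generate the answer in this way.

For a query $\mu$, only the compression of the answer to $\mathcal V^\perp$ is new. It is a fresh GOE matrix plus the compression of

$$\theta\mu_{p_b}UC_bU^T. \tag{4.2}$$

In the *modified experiment* we omit (4.2) in round $k$ for all blocks of level greater than $J_k=2k-2$. The queries of round $k$ are then functions of the earlier $Y_{b,i}(v)$, of independent auxiliary Gaussians, and of

$$\mathcal S_k=\{u_j:\ j\le J_k\}\cup\{p_b:\ b\text{ has level at most }J_k\}.$$

Let $\mathcal G_0$ be the event that $\|U\|\le2\sqrt{n_0}$ and all $\|g_{b,p_b}(v)\|\le2\sqrt{n_0}$. For $k\ge1$, let $\mathcal G_k$ be the event that the queries $v,\mu$ of round $k$ satisfy the following conditions.

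(a) $|\langle v,u_j\rangle|\le N$ for all $j\ge J_k+2$.

(b) For all blocks $b$ of level greater than $J_k$, and all queries $v'$ of earlier rounds,

$$|\langle v,Y_{b,p_b}(v')\rangle|\le n_0^{1/4},\qquad\sum_\mu\mu_{p_b}^2\le n_0^{-3/2}.$$

We claim that, in the modified experiment,

$$\Pr(\mathcal G_0\cap\dots\cap\mathcal G_{k-1}\cap\mathcal G_k^c)\lesssim n_0^{-1/4}+\exp(-N^2/8). \tag{4.3}$$

*Step 2: the posterior law.* Fix $k$, and put $J=J_k$ and $V=(u_{J+1},\dots,u_T)$. Condition on $\mathcal S_k$, the auxiliary Gaussians, and the noise of all blocks of level less than $J$. For the other blocks define

$$d_b(v)=\theta\big((C_bU^Tv)_j\big)_{j>J},\qquad Z_{b,i}(v)=g_{b,i}(v)+\mathbf 1_{\{i=p_b\}}Vd_b(v).$$

Above level $J$ we have $Z_{b,i}=Y_{b,i}$. At level $J$, they differ by a multiple of $u_J$ that is determined by $\mathcal S_k$ and $V^Tv$.

The *record* of a round $l<k$ consists first of the vectors $V^Tv$ for its queries, and then of the $Z_{b,i}(v)$. The queries up to round $k$ are functions of the preceding record. These functions do not involve the indices $p_b$ above level $J$.

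At any stage of the record, let $X$ have as columns the queries for which $V^Tv$ has been recorded. Put $\Pi=I-XX^T$. Let $Z$ and $D$ have as columns the recorded $Z_{b,p_b}(v)$ and the corresponding $d_b(v)$.

Given $p$, the record fixes $X^TV$. It also multiplies the prior density of $V$ by $\exp(-\|Z-VD\|_F^2/2)$. Adaptivity adds no further factor, since each query and each $d_b(v)$ is determined by the record before it is used. Completing the square, we find that, given $p$ and the record, $V$ has the law of

$$X(X^TV)+\Pi ZD^T\Sigma+\Pi\,\Xi\,\Sigma^{1/2},\qquad\Sigma=(I+DD^T)^{-1}, \tag{4.4}$$

where $\Xi$ is a fresh standard Gaussian matrix.

*Step 3: the record is close to pure noise.* Let $X_l$ hold the queries of a round $l<k$. Since $J_l+2\le J$, on $\mathcal G_0\cap\dots\cap\mathcal G_{k-1}$ we have at every stage

$$\|X^TV\|_F\lesssim1,\qquad\|D\|_F\lesssim n_0^{-1/2},\qquad\|Z\|_F\lesssim n_0^{1/2}. \tag{4.5}$$

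At the start of round $l$ we also have $\|X_l^TZ\|_F\lesssim n_0^{1/4}$. All these bounds depend only on $p$ and the record. As long as they hold, (4.4) has two consequences.

First, $X_l^TV$ is Gaussian with mean $X_l^TZD^T\Sigma$, whose norm is $\lesssim n_0^{-1/4}$. Its covariance $I\otimes\Sigma$ differs from the identity by $\lesssim n_0^{-1}$ in Frobenius norm.

Second, suppose that $X_l^TV$ has been recorded, and let $D'$ hold the new columns $d_b(v)$. The new columns of $Z$ are standard Gaussian noise plus $VD'$. Their mean has norm $\lesssim n_0^{-1/2}$. Their covariance is $I+\Pi\otimes D'^T\Sigma D'$, which differs from the identity by at most $\sqrt{n_0}\|D'\|_F^2\lesssim n_0^{-1/2}$ in Frobenius norm. The vectors $Z_{b,i}(v)$ with $i\ne p_b$ are independent standard Gaussians.

By (4.1), we can therefore couple the record with a record of independent standard Gaussians that is independent of $p$. The probability that the two differ while $\mathcal G_0,\dots,\mathcal G_{k-1}$ hold is $\lesssim n_0^{-1/4}$.

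For the Gaussian record, each $p_b$ above level $J$ is uniform and independent of the record and of the queries of round $k$. Since $K\ge n_0$,

$$\mathbf E\langle v,Z_{b,p_b}(v')\rangle^2\le\frac1K\,\mathbf E\big\|(Z_{b,1}(v'),\dots,Z_{b,K}(v'))\big\|^2\le C,$$

$$\mathbf E\sum_\mu\mu_{p_b}^2\le\frac{N^2N_H}K=\frac{N^2}{n_0^2}.$$

By Markov's inequality and a union bound, (b) fails for this record with probability $\lesssim n_0^{-1/2}$.

*Step 4: the new inner products.* Return to the actual record, and assume (4.5) and (b). Let $v$ be a query of round $k$, and let $j\ge J+2$. By (4.4), $\langle v,u_j\rangle$ is conditionally Gaussian, with variance at most $1$ and mean

$$v^TZD^Te_j+v^TZD^T(\Sigma-I)e_j .$$

The $j$th entry of $d_b(v')$ vanishes for blocks of level $J$. So the first term involves only blocks covered by (b), and its modulus is $\lesssim n_0^{-1/4}$. The second has modulus at most $\|Z\|\|D\|^3\lesssim n_0^{-1}$. For large $c_*$ the mean lies in $[-1,1]$, and the Gaussian tail bound proves (4.3).

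*Step 5: return to the true experiment.* Suppose that $\|U\|\le2\sqrt{n_0}$ and that (b) holds in a given round. The squared Frobenius norms of the terms (4.2) omitted in that round have sum $\lesssim\theta^2n_0^2\,n_0^{-3/2}\lesssim n_0^{-1/2}$. By (4.1), the two experiments can be coupled so that such a round separates them with probability $\lesssim n_0^{-1/4}$.

Finally, $\Pr(\mathcal G_0^c)\lesssim\exp(-n_0/8)$. Summing over the rounds, for large $c_*$ and $T$ we find that, with probability at least $1-1/N$, the experiments agree and all $\mathcal G_k$ hold. Since $J_{\bar k+1}+2\le T-1$, condition (a) completes the proof. □

### 4.2. The lower bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$ with $\kappa=L\Delta/\varepsilon^2\ge C$, and let $N_g,N_H$ be positive integers. Then there are integers*

$$m,\ n\le N_H\big(\kappa N_g\ln(3N_H)\big)^C \tag{4.6}$$

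*and a probability distribution on problems (P) with quadratic $f_i$ and $x_0=0$ such that:*

(1). *Almost surely, Assumptions 1 and 2 hold and the level sets of $\phi$ are compact. Moreover, almost surely, at every $x$ the vectors $(\nabla f_i(x),-1)$ with $f_i(x)=\phi(x)$ are linearly independent.*

(2). *If an $(N_g,N_H)$-method uses at most $c\kappa/\ln\kappa$ rounds, then its output $\hat x$ satisfies*

$$\Pr\big(\chi(\hat x)\le\varepsilon\ \text{ and }\ \phi(\hat x)\le\phi(x_0)+\Delta\big)\le1/\kappa .$$

*Proof.* Put $\varepsilon_T=c_0/\sqrt{\ln T}$, and let $T$ be the largest integer with $3L_0T/\varepsilon_T^2\le\kappa$. Then $c\kappa/\ln\kappa\le T\le C\kappa$.

Replacing $f_i(x)$ by $t_1f_i(x/t_2)$ multiplies $L$, $\chi$ and $\Delta$ by $t_1/t_2^2$, $t_1/t_2$ and $t_1$, respectively. It therefore preserves $\kappa$, and we may assume that $L=L_0$ and $\varepsilon=\varepsilon_T$. For large $\kappa$ we then have $3T\le\Delta\le4T$.

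Take Construction 3.1 conditioned on $\mathcal E$. Remark 3.1 gives (4.6), and Lemma 3.3 gives Assumptions 1 and 2. The function $\|x\|^2-T^5$ makes the level sets compact.

Next, fix an index set $I$ and $i_0\in I$. By Sard's theorem and the random constants of step 5, zero is almost surely a regular value of $(f_i-f_{i_0})_{i\in I\setminus\{i_0\}}$. There are finitely many $I$, so (1) follows.

Reveal $u_0$ and the random constants to the method. Each $f_i$ is then a known quadratic plus a known multiple of at most one form $\langle v,A_{b,l}v\rangle$. So one query $v$ in Lemma 4.1 yields all values and gradients at a point. One query $\mu$ per block yields a Lagrangian Hessian. A method with $\bar k=\lfloor(T-3)/2\rfloor$ rounds is thus a procedure of the kind considered in that lemma.

Since $\Pr(\mathcal E)\ge1/2$, with conditional probability at least $1-2/N\ge1-1/\kappa$ the $v$-part of $\hat x$ satisfies

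$$|\xi_{T-1}(\hat v)|\le N^2\|\hat v\|/\sqrt{n_0}\le T^{-3}\|\hat v\| .$$

If in addition $\phi(\hat x)\le\phi(0)+\Delta\le5T$, then Lemma 3.3 gives $\chi(\hat x)>\varepsilon$. □

**Corollary 4.1.** *Fix $a\ge0$ and $\eta\in(0,1)$. For all large $\kappa$, the conclusions of Theorem 4.1 hold with $N_g\ge\kappa^a$ and $N_H\ge m^{1-\eta}$, and with $m$ and $n$ bounded by a polynomial in $\kappa$ whose degree depends only on $a$ and $\eta$.*

*Proof.* With $C$ as in (4.6), take $N_g=\lceil\kappa^a\rceil$ and $N_H=\lceil\kappa^{C(a+2)/\eta}\rceil$. For large $\kappa$, (4.6) gives $m,n\le N_H\kappa^{C(a+2)}\le N_H^{1+\eta}$. Hence $m^{1-\eta}\le N_H$. □

### 4.3. Upper bounds

For comparison, we record upper bounds in the same measure $\chi$. The first is classical. The second has the order known from [10, 11], with a final refinement that meets the complementarity tolerance in (2.2). Only evaluations are counted.

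**Proposition 4.1.** *An $\varepsilon$-KKT point with value at most $\phi(x_0)$ can be found deterministically with $N_g=1$:*

(1). *in at most $2\kappa+1$ rounds, without Hessians;*

(2). *in $O\big(\sqrt H\Delta\varepsilon^{-3/2}+\ln(L^2/(H\varepsilon))\big)$ rounds with $N_H=m$, provided that every $\nabla^2f_i$ is $H$-Lipschitz and $0<14H\varepsilon\le L^2$.*

*Proof.* Part (1) follows from (2.3) with $t=1$.

For (2), let $l\ge0$ be the largest integer such that $r_0=2^l\varepsilon/L$ satisfies $14Hr_0^2\le\varepsilon$. Put $r_k=2^{-k}r_0$ and $\Phi_0=\phi$.

In phase $k=0,\dots,l$, replace each $f_i$ in $\Phi_k$ by its second-order Taylor polynomial at the current point. Minimize this model globally over the ball of radius $r_k$, on which its error is at most $Hr_k^3/6$. If the predicted reduction is at least $Hr_k^3/2$, accept the step, which reduces $\Phi_k$ by at least $Hr_k^3/3$. Otherwise end the phase at the current point $x^k$, and set

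$$\Phi_{k+1}=\Phi_k+4Hr_k^2\|\cdot-x^k\|.$$

At that moment,

$$\Phi_k(x)\ge\Phi_k(x^k)-Hr_k^3\qquad\text{for }\|x-x^k\|\le r_k. \tag{4.7}$$

Phase $0$ accepts at most $3\Delta/(Hr_0^3)=O(\sqrt H\Delta\varepsilon^{-3/2})$ steps. By (4.7), an iterate of phase $k+1$ that lies within $r_k$ of $x^k$ lies within $r_k/4$ of it. The steps have length at most $r_k/2$, so by induction all iterates of that phase do. Hence phase $k+1$ accepts at most $24$ steps.

Finally, $\phi(x^l)\le\Phi_l(x^l)\le\phi(x_0)$. For $\|x-x^l\|\le r_l=\varepsilon/L$, (4.7) gives

$$\phi(x)\ge\phi(x^l)-7Hr_0^2r_l\ge\phi(x^l)-\varepsilon^2/(2L).$$

If $\chi(x^l)>\varepsilon$, this contradicts (2.3) with $t=\varepsilon/\chi(x^l)$. □

**Remark 4.1.** For the problems of Theorem 4.1, a single round with $N_H=m$ determines every $f_i$. Passing from $m^{1-\eta}$ to $m$ Hessians per round thus lowers the number of rounds from $\Omega(\kappa/\ln\kappa)$ to one.

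**Remark 4.2.** The linear independence in Theorem 4.1 comes with no bound that is uniform in $\varepsilon$. The theorem therefore does not conflict with estimates whose constants depend on the conditioning of the constraints.

## 5. Conclusions

For large nonconvex minimax problems, we have shown that the worst-case number of rounds needed to find an $\varepsilon$-KKT point of value at most $\phi(x_0)+\Delta$ lies between $c\kappa/\ln\kappa$ and $2\kappa+1$. This holds for randomized methods that use polynomially many Jacobians and up to $m^{1-\eta}$ Lagrangian Hessians per round, and already for quadratic functions. In this class, no choice of the SQP matrix gives a bound, uniform in $m$ and $n$, with a better exponent than that of the linearization method.

The argument leaves open whether the logarithmic factor can be removed. It also does not cover a fixed number of functions, or complementarity tolerances much larger than $\varepsilon^2/L$.
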